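# A Spike Argument for Optimal Kernels in Unsupervised Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of the theorem of Hochreiter and Obermayer that uniform convergence of kernel-based density matching forces the kernel to obey the Poisson equation. A narrow spike is added to the difference of the two densities. It dictates where the maximum lies, while its own contribution to the divergence of the field vanishes. Firstly we deduce the theorem from this observation and the Cauchy–Schwarz inequality. The proof also shows that the published regularity assumptions exclude every kernel that moves the samples. Secondly we admit singular kernels and use the same spike to characterize Coulomb's law. Finally we treat two further readings of the definition of uniform convergence.**

## I. Introduction

A generative model can be trained by treating its samples and the data as opposite charges that interact through a kernel. Hochreiter and Obermayer [1] asked which kernels drive the difference of the two densities uniformly to zero. Their main result, Theorem 2 of [1], states that such a kernel solves a Poisson equation. It later motivated Coulomb GANs [3].

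The only earlier proof known to us is the supplement [2]. It assumes a compact domain and a twice continuously differentiable kernel, which is more than [1] assumes, and it begins by showing that the negative Laplacian of the kernel is a Mercer kernel. (Only the opening of [2] was available to us.) More recent work studies the related flow with a fixed target. There, a maximum principle holds for the Coulomb kernel [4], [5] and fails for smoother Riesz kernels [5].

Here we prove the theorem in two short steps, under the kernel assumptions of [1]. We need no Mercer property, no eigenfunctions, and no compactness of the domain. Testing a maximum principle with peaked functions is a classical idea from the theory of dissipative operators [6], [7]. Our contribution is its application to this problem.

Two features of the published statement need care. Its definition of convergence does not specify the class of solutions, or how the bound depends on the initial density. Section II states the readings that we cover. Its assumptions also exclude the Coulomb kernel itself, so Section III adds a version that includes this kernel.

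## II. Cost Function and Learning Dynamics

Let $T\subseteq\mathbb R^d$ be contained in the closure of its nonempty interior $\Omega$. Differential equations are understood on $\Omega$. We write $\mathcal D=C_c^\infty(\Omega)$, and $\mathcal D_0$ for the functions in $\mathcal D$ with integral zero. Every $\rho\in\mathcal D_0$ with $\|\rho\|_1\le2$ is a difference of two probability densities. These are the only initial values we use.

For a kernel $k$ put $Q(\varphi,\psi)=\iint\varphi(a)k(a,b)\psi(b)\,da\,db$. The **potential**, the **field**, and the **energy** of $\rho$ are

$$\Phi_\rho(a)=\int k(a,b)\rho(b)\,db,\qquad \mathbf E_\rho=-\nabla\Phi_\rho,\qquad F(\rho)=\tfrac12Q(\rho,\rho). \tag{1}$$

The following are the assumptions of [1], with definiteness weakened to semidefiniteness.

*Definition 1:* A kernel $k:T\times T\to\mathbb R$ is **regular** if it is continuously differentiable, symmetric, and positive semidefinite, if $\nabla_ak=-\nabla_bk$, and if the weak derivative $h:=-\nabla_a^2k$ lies in $L^2(T\times T)$.

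For a regular kernel, Riemann sums show that $Q$ is positive semidefinite on $\mathcal D$. The Cauchy–Schwarz inequality therefore gives

$$Q(\varphi,\varphi)=0\quad\Longrightarrow\quad Q(\varphi,\psi)=0\ \text{ for all }\psi\in\mathcal D. \tag{2}$$

For $\rho\in\mathcal D$, integration by parts gives

$$\partial_i\Phi_\rho=\Phi_{\partial_i\rho}, \tag{3}$$

so $\Phi_\rho$ is smooth. For almost every $a$ we have $h(a,\cdot)\in L^2$ and

$$\nabla\cdot\mathbf E_\rho(a)=\int h(a,b)\rho(b)\,db\quad\text{for all }\rho\in\mathcal D. \tag{4}$$

One null set serves all $\rho$: the left side equals $-\Phi_{\nabla^2\rho}(a)$, so both sides are continuous in $\rho\in\mathcal D$, and a countable dense family suffices.

We also use an elementary fact.

(∗) *If a locally integrable function on an open set annihilates all test functions of integral zero, then it is constant a.e.*

To see this, fix a test function $\theta$ with $\int\theta=1$ and test with $\varphi-\theta\int\varphi$. In the same way, a measure with this property is a multiple of Lebesgue measure.

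Learning follows the continuity equation

$$\dot\rho=-\nabla\cdot(|\rho|\,\mathbf E_\rho). \tag{5}$$

*Definition 2 ([1]):* Learning **converges uniformly** if some positive function $U$, strictly decreasing to zero, satisfies $\|\rho\|_\infty(t)\le U(t)$ for all $t\ge0$.

At a nonzero maximum $a$ of $|\rho|$ we have $\nabla\rho(a)=0$, and eq. (5) becomes

$$\partial_t|\rho(a)|=-\rho(a)\,\nabla\cdot\mathbf E_\rho(a). \tag{6}$$

In [1], uniform convergence is taken to require that this derivative be negative. We need only the weaker **sign condition**

$$\rho(a)\,\nabla\cdot\mathbf E_\rho(a)\ge0\quad\text{whenever }\rho\in\mathcal D_0\text{ and }|\rho(a)|=\|\rho\|_\infty. \tag{7}$$

We prove the theorem under each of three readings of "uniform convergence for each $\rho$".

- **(A)** The bound starts at $U(0)=\|\rho\|_\infty(0)$. Any notion of solution is allowed for which eq. (5) holds pointwise at $t=0$ wherever $\rho\ne0$.
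- **(B)** The bound $U$ may depend arbitrarily on the initial value, and the solutions are continuously differentiable.
- **(C)** One bound $U$, with any value $U(0)$, serves all initial values of maximum norm one. The solutions are weak gradient-descent solutions, as defined in Section IV.

Reading (A) corresponds to the use of the definition in [1], and it implies (7). Indeed, $|\rho(a,t)|\le U(t)\le|\rho(a,0)|$, so the derivative (6) is nonpositive at $t=0$. The restriction $\|\rho\|_1\le2$ is removed by scaling. Readings (B) and (C) are treated in Section IV.

## III. Optimal Kernels and the Poisson Equation

Fix $s\in C_c^\infty(\mathbb R^d)$ with $\int s=0$ and $s(0)=\|s\|_\infty=1$. Any nonzero test function of integral zero has this form after translation and multiplication by a constant. The **spike** at $a\in\Omega$ is

$$s_\epsilon(b)=s\big((b-a)/\epsilon\big).$$

It belongs to $\mathcal D_0$ for small $\epsilon>0$.

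*Theorem 1 (Poisson Equation):* Let $k$ be regular. Assume uniform convergence for each $\rho$ in the sense (A), or merely the sign condition (7). Then there are a partition of $T$ into sets $T_l$, numbers $\lambda_l\ge0$, and a decomposition $k=\sum_lk_l$ such that

$$-\nabla_a^2k_l(a,b)=\lambda_l\,\delta(a-b)\quad\text{on }T_l. \tag{8}$$

In fact, the single set $T_1=T$ with $\lambda_1=0$ suffices.

**Proof.** *Step 1.* Fix a point $a$ at which $h(a,\cdot)\in L^2$ and eq. (4) holds. Let $\sigma\in\mathcal D_0$ vanish near $a$, with $\|\sigma\|_\infty\le1$. For small $\epsilon$, the supports of $s_\epsilon$ and $\sigma$ are disjoint. Both functions $s_\epsilon\pm\sigma$ then have maximum norm $1$ and take the value $1$ at $a$. Applying (7) to both gives

$$\Big|\int h(a,b)\sigma(b)\,db\Big|\ \le\ \int h(a,b)s_\epsilon(b)\,db. \tag{9}$$

The right side tends to zero by dominated convergence. By (∗) on $\Omega\setminus\{a\}$, the function $h(a,\cdot)$ is constant a.e. This holds for almost every $a$, so eq. (4) gives $\nabla^2\Phi_\rho=0$ for all $\rho\in\mathcal D_0$.

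*Step 2.* For $\varphi\in\mathcal D$, the function $\rho=\nabla^2\varphi$ lies in $\mathcal D_0$. Hence

$$Q(\rho,\rho)=\int\varphi\,\nabla^2\Phi_\rho=0 .$$

By (2), $Q(\nabla^2\varphi,\psi)=0$ for all $\varphi,\psi\in\mathcal D$. This says that $\nabla_a^2k=0$. ■

The value $\lambda_1=0$ is not a loss in the argument. A delta function is not square integrable, so the assumptions of [1] leave no room for a positive coefficient. They are in fact more restrictive still.

*Corollary 1:* Under the assumptions of Theorem 1, $\nabla_ak=0$.

**Proof.** For $\varphi\in\mathcal D$, eq. (3) gives $\sum_iQ(\partial_i\varphi,\partial_i\varphi)=-\int\varphi\,\nabla^2\Phi_\varphi=0$. Every term is nonnegative and therefore zero. Now apply (2). ■

With such a kernel no sample moves. Thus no regular kernel converges uniformly for each $\rho$ in the sense (A), and the published theorem is really an impossibility result. Our proofs used only local integrability of $h$. They therefore also show that Gaussian kernels on all of $\mathbb R^d$ violate (7).

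To include the Coulomb kernel, we allow $h(a,\cdot)$ to be a measure. We also impose the sign condition at local maxima of $|\rho|$ (compare the discussion of local extrema in [3]). The example after the theorem shows why global maxima no longer suffice.

*Theorem 2 (Coulomb's Law):* Let $k$ be a locally integrable kernel whose potentials $\Phi_\rho$, $\rho\in\mathcal D$, are smooth and obey eq. (3). Assume that for each $a\in\Omega$ there is a locally finite signed measure $\mu_a$ with $\nabla\cdot\mathbf E_\rho(a)=\int\rho\,d\mu_a$ for all $\rho\in\mathcal D$. Then the following are equivalent.

(i) For all $\rho\in\mathcal D_0$, the inequality $\rho(a)\,\nabla\cdot\mathbf E_\rho(a)\ge0$ holds at every local maximum $a$ of $|\rho|$.

(ii) There is a function $\lambda\ge0$, constant on each connected component of $\Omega$, such that

$$-\nabla^2\Phi_\rho=\lambda\rho\quad\text{for all }\rho\in\mathcal D_0. \tag{10}$$

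**Proof.** Clearly (ii) implies (i). Assume (i) and put $\lambda(a)=\mu_a(\{a\})$. Let $\sigma\in\mathcal D_0$ vanish near $a$. Then $a$ is a local maximum of $|s_\epsilon\pm\sigma|$, whatever the size of $\sigma$. As in (9),

$$\Big|\int\sigma\,d\mu_a\Big|\le\int s_\epsilon\,d\mu_a\longrightarrow\lambda(a).$$

Hence $\lambda(a)\ge0$, and scaling $\sigma$ shows that $\int\sigma\,d\mu_a=0$. By (∗), $\mu_a$ is $\lambda(a)\delta_a$ plus a multiple of Lebesgue measure. This gives eq. (10).

At each point some $\rho\in\mathcal D_0$ is nonzero, so eq. (10) shows that $\lambda$ is smooth. Eqs. (3) and (10) give $\partial_i(\lambda\rho)=\lambda\,\partial_i\rho$, and therefore $\nabla\lambda=0$. ■

Eq. (10) is the Poisson equation (8) tested against differences of densities. The components of $\Omega$ form the partition. The Coulomb kernel is an instance with $\lambda>0$.

*Example.* On $\mathbb R^3$ take

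$$k(a,b)=\frac1{4\pi\|a-b\|}+g(a-b),$$

where $g$ is a positive multiple of a centered Gaussian with $\|\nabla^2g\|_1=\frac12$. Then $\nabla\cdot\mathbf E_\rho=\rho-(\nabla^2g)*\rho$. At a global maximum $a$ of $|\rho|$ this gives

$$\rho(a)\,\nabla\cdot\mathbf E_\rho(a)\ge\tfrac12\|\rho\|_\infty^2 .$$

So (7) holds, and eq. (6) yields $\partial_t|\rho(a)|\le-\frac12\|\rho\|_\infty^2$. This is the quadratic decrease behind the rate $1/t$ in [1]. Nevertheless eq. (10) fails, because the Fourier transform of $\nabla^2g$ is not constant. Among singular kernels, the sign condition at global maxima therefore does not single out Coulomb's law.

## IV. Extensions: Other Readings of Uniform Convergence

We now drop the normalization $U(0)=\|\rho\|_\infty(0)$. Section III does not depend on what follows.

*Theorem 3:* Theorem 1 also holds with reading (B) or (C) in place of (A).

### A. Classical Solutions with an Arbitrary Bound

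**Proof for (B).** Suppose that an initial value satisfies $\rho(a)=0$ and $\nabla\rho(a)\ne0$. Approach $a$ through $\{\rho>0\}$ and through $\{\rho<0\}$. By eq. (5), the initial derivative $\dot\rho$ has the limits $\mp\nabla\rho(a)\cdot\mathbf E_\rho(a)$. Since $\dot\rho$ is continuous, $\nabla\rho(a)\cdot\mathbf E_\rho(a)=0$. By scaling, this holds for every such $\rho\in\mathcal D_0$.

Apply this to $\rho=\sigma+\epsilon\psi$. Here $\sigma\in\mathcal D_0$ vanishes near $a$, while $\psi\in\mathcal D_0$ has $\psi(a)=0$ and any prescribed nonzero gradient at $a$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\mathbf E_\sigma(a)=0$. By (∗), $\nabla_ak(a,\cdot)$ is constant. Hence $\mathbf E_\rho=0$ for all $\rho\in\mathcal D_0$, and Step 2 applies. ■

This proof does not use $U$ at all. It shows that differentiability is too much to ask where opposite charges meet, which is why we also consider weak solutions.

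### B. Weak Solutions with a Common Bound

A **weak gradient-descent solution** satisfies, for all $\varphi\in\mathcal D$ and $t\ge0$,

$$\int\varphi\,\big(\rho(t)-\rho(0)\big)=\int_0^t\!\!\int|\rho|\,\mathbf E_\rho\cdot\nabla\varphi,\qquad \int_0^t\!\!\int|\rho|\,\|\mathbf E_\rho\|^2\le F(\rho(0)). \tag{11}$$

The second condition says that no more energy is dissipated than was initially present. We estimate the flux in the way that is standard for gradient flows [8]. Fine-scale initial values are also used to limit convergence rates in [5].

**Proof for (C).** We show that no regular kernel satisfies (C). Choose the profile of the spike as $s=\nabla^2\psi$ with $\psi\in C_c^\infty(\mathbb R^d)$. Put $\psi_\epsilon(b)=\psi((b-a)/\epsilon)$, and let $B_\epsilon$ be its support. Since $s_\epsilon=\epsilon^2\nabla^2\psi_\epsilon$,

$$2F(s_\epsilon)=-\epsilon^2\iint\psi_\epsilon(b)h(b,c)s_\epsilon(c)\,db\,dc\le\epsilon^{d+2}\|\psi\|_2\|s\|_2\|h\|_{L^2(B_\epsilon\times B_\epsilon)}=o(\epsilon^{d+2}).$$

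Take $\rho(0)=\varphi=s_\epsilon$ in (11). The Cauchy–Schwarz inequality and $|\rho|\le U(0)$ give

$$\epsilon^d\|s\|_2^2\ \le\ U(t)\,\epsilon^d\|s\|_1+\big(t\,U(0)\,F(s_\epsilon)\big)^{1/2}\,\epsilon^{d/2-1}\|\nabla s\|_2 .$$

Divide by $\epsilon^d$ and let $\epsilon\to0$. We obtain $U(t)\ge\|s\|_2^2/\|s\|_1>0$ for every $t$, which contradicts $U(t)\to0$. ■

We make no claim for nonsmooth solutions combined with a bound that depends arbitrarily on the initial value. Such a bound allows the maximum to grow for a while, which [1] explicitly excludes in its use of the term.
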